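# Uniformly Stable Unsupervised Feature Selection Needs Half of the Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Data near an $r$-dimensional subspace of $\mathbb R^m$ can be reconstructed from $r$ of their features. We ask how many features are needed when the selection algorithm is deterministic and uniformly stable. For every fixed $r$, the answer is $(1/2+o(1))m$, and for $r=1$ it is exactly $\lceil m/2\rceil$. The transition is abrupt. A stable algorithm that keeps fewer than half of the features does essentially no better than the zero reconstruction on some nearly rank-one data, whatever nonlinear decoder it uses. With slightly more than half, a linear autoencoder attains uniform stability $\mathcal O(1/n)$ on all samples and arbitrarily small error near every $r$-dimensional subspace. The lower bound uses Brouwer's fixed-point theorem, and the matching algorithm uses the Borsuk–Ulam theorem.

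## 1 Introduction

Unsupervised feature selection keeps a few original coordinates and reconstructs the data from them. It is most attractive for highly redundant data. If all samples lie within distance $\delta$ of an $r$-dimensional subspace, then some $r$ features give mean squared error at most $(r+1)\delta^2$ [1].

Wu and Cheng [2] proposed that a feature selector should also be uniformly stable: deleting one training sample should barely change its loss at any point. They gave an $\mathcal O(1/n)$ stability bound for an autoencoder with a feature scorer and a feature selector, under three assumptions on the sample and the fitted model. Uniform stability itself is a requirement on all samples, which suggests the following question.

> How many features must a deterministic, uniformly stable algorithm keep in order to reconstruct all nearly low-rank data?

A small example shows the issue. Suppose that two features agree on the data. Predicting the second from the first, or the first from the second, gives the same loss function $(x_1-x_2)^2$. The selected feature can therefore change at no cost in stability. With three equal features and a budget of one, the three choices give different loss functions, and this switch is no longer free. We show that the ratio of one half in this example governs the general case.

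Our contributions are as follows.

- We prove that a deterministic, uniformly stable selector keeping fewer than $(m+r-1)/2$ of the $m$ features explains essentially no variance on some nearly rank-$r$ data. The decoder is arbitrary.
- We construct a selector with stability $\mathcal O(1/n)$ that reconstructs all nearly rank-$r$ data from $(1/2+o(1))m$ features. This holds whenever $r=o((\log m/\log\log m)^{1/8})$.
- We give a closed-form selector that keeps $m-\lfloor m/(r+1)\rfloor$ features. This number is exactly optimal for $r=1$.
- We show that if the reconstruction itself must be stable, as in the proof strategy of [2], then no feature can be discarded.

Sections 2 and 3 give the background, Section 4 describes the algorithms, and Section 5 states the results. All proofs are in the Supplementary Material.

## 2 Related work

**Stability versus sparsity and accuracy.** Uniform stability and its generalization bounds are due to Bousquet and Elisseeff [3]. The closest impossibility result is that of Xu, Caramanis and Mannor [4], who showed that supervised algorithms which identify redundant features, such as the Lasso, are not uniformly stable. Their theorem concerns algorithms that treat duplicated features in a prescribed way, and it does not determine a feature budget. Our lower bound assumes only a budget, and we match it with an algorithm. Chakraborty, Luo and Barber [5] obtain minimax trade-offs between stability and accuracy in mean estimation and regression. Their constraint is the size of the stability parameter, whereas our obstruction to fitting the sample persists however slowly that parameter tends to zero.

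**Stability of the selected set.** Another line of work measures agreement between selected subsets [6]. Sun and Melikechi [7] prove limits on this agreement under error and power requirements, and they analyze bagging. In our setting the selected subset may jump freely, because only the loss is constrained.

**Tools.** Fixed-point arguments have been used for lower bounds on replicable learning [8]. Our construction borrows three ideas.

- The positive semidefinite matrices in Lemma E are the bipartite stress matrices of Connelly and Gortler [9, Theorem 4.4], in linear rather than affine form.
- Nearly antipodal labels are used as in the Bollobás–Erdős graph [10].
- Lemma D combines a Borsuk–Ulam argument in the style of Bárány [11] with the concentration and union bound argument from Milman's proof of Dvoretzky's theorem [12].

## 3 Notations and preliminary

Let $n$, $m$ and $k$ be the numbers of samples, features and selected features, and let $1\le r<m$. Samples are row vectors in the closed unit ball $\mathcal X\subset\mathbb R^m$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the supremum over $\mathcal X$, and $[m]=\{1,\dots,m\}$.

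For a sample $S$, let $\Sigma_S=|S|^{-1}\sum_{x\in S}x^{\mathrm T}x$. Its eigenvalues are $\mu_1(\Sigma_S)\ge\dots\ge\mu_m(\Sigma_S)$. The zero reconstruction has mean squared error $\operatorname{tr}\Sigma_S$. A sample or distribution is **$(r,\delta)$-flat** if it lies within distance $\delta$ of an $r$-dimensional linear subspace. An $(r,\delta)$-flat sample has $\mu_{r+1}(\Sigma_S)\le\delta^2$.

A **$k$-feature algorithm** $\boldsymbol A$ maps each sample $S$ to a set $K_S\subset[m]$ of size $k$ and a decoder $H_S:\mathbb R^{K_S}\to\mathbb R^m$. Its reconstruction is $\boldsymbol A_S(x)=H_S(x_{K_S})$, and its discarded set is $T_S=[m]\setminus K_S$. As in [2], algorithms are deterministic. We also assume that they are measurable. The loss, empirical error and generalization error are

$$\ell(\boldsymbol A_S,x)=\|x-\boldsymbol A_S(x)\|^2,\qquad L_{emp}(\boldsymbol A,S)=\frac1n\sum_{x\in S}\ell(\boldsymbol A_S,x),\qquad L(\boldsymbol A,S)=\mathbb E_{x\sim \mathrm P}\,\ell(\boldsymbol A_S,x).$$

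**Definition 1** (Uniform Stability [3])**.** *Let $S^{\backslash j}$ be $S$ without its $j$-th point. The algorithm $\boldsymbol A$ has uniform stability $\beta$ at sample size $n\ge2$ if*

$$\|\ell(\boldsymbol A_S,\cdot)-\ell(\boldsymbol A_{S^{\backslash j}},\cdot)\|_\infty\le\beta\qquad\text{for all }S\in\mathcal X^n,\ j\in[n].$$

Replacing one point then changes the loss function by at most $2\beta$.

**Definition 2** (Stable Feature Budget)**.** *Let $k^*(m,r)$ be the least $k$ with the following property. For every $\varepsilon>0$ there are $\delta>0$ and a $k$-feature algorithm whose uniform stability tends to $0$ as $n\to\infty$ and whose empirical error is at most $\varepsilon$ on every $(r,\delta)$-flat sample.*

Without the stability requirement, $r$ features would be enough.

## 4 Method

**Designing the loss first.** Both algorithms compute a positive semidefinite matrix $Q$ that is a Lipschitz function of $\Sigma_S$ and has a principal submatrix $Q_{TT}=I$ of size $m-k$. They discard the lexicographically first such $T$, keep $K=[m]\setminus T$, and output

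$$\hat x_T=-x_KQ_{KT},\qquad \hat x_K=x_K-x_K\,(Q_{KK}-Q_{KT}Q_{TK})^{1/2}. \tag{1}$$

This is a linear autoencoder with a top-$k$ selection layer and latent dimension $k$, which is the architecture of [2]. Its loss is exactly $xQx^{\mathrm T}$ (Lemma C). Thus the loss is stable even when $T$ and the decoder jump.

**The block selector.** Fix $\lambda>0$ and $\lfloor m/(r+1)\rfloor$ disjoint blocks $J\subset[m]$ of size $r+1$. For each block, set

$$\Omega_J=((\Sigma_S)_{JJ}+\lambda I)^{-1},\qquad Q_{JJ}=\Omega_J\big/\max_{i\in J}(\Omega_J)_{ii}. \tag{2}$$

All other entries of $Q$ are zero. Each block has a diagonal entry equal to $1$, so one feature per block can be discarded.

**The packing selector.** Blocks discard only a $1/(r+1)$ fraction of the features. To discard nearly half, we use overlapping linear relations whose union is nearly bipartite. For $m\ge8$, put

$$D=\lfloor\log_2m\rfloor,\qquad R=3r\sqrt{D\ln D},\qquad \gamma=25r^4\sqrt{(\ln D)/D}, \tag{3}$$

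and assume $\gamma<1$. Give each feature $i$ a label $z_i\in\{\pm1\}^D$, using no label more than twice.

A **relation** is an $m\times m$ matrix $G\succeq0$ of trace $1$, together with a center $p\in\{\pm1\}^D$ and disjoint sides $U,V\subset[m]$, such that:

- $|U|+|V|\le4r^2$, and $G$ vanishes outside $(U\cup V)\times(U\cup V)$;
- $G_{UU}$ and $G_{VV}$ are diagonal;
- the labels in $U$ are within Hamming distance $R$ of $p$, and those in $V$ are within distance $R$ of $-p$.

The relation *lies in* $W$ if $U\cup V\subset W$.

Let $\mathcal K$ be the compact set of positive semidefinite matrices of rank at most $r$ and trace at most $1$. Given $\varepsilon>0$, Lemma F provides data-independent relations $G_1,\dots,G_N$ and Lipschitz gates $\chi_\alpha:\mathcal K\to[0,1]$. For every $\Sigma\in\mathcal K$, they satisfy the following.

- **(G1)** If $\chi_\alpha(\Sigma)>0$, then $\operatorname{tr}(\Sigma G_\alpha)\le\varepsilon/m$.
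- **(G2)** For every $W\subset[m]$ with $|W|\ge m/D$, some $G_\alpha$ lies in $W$ and has $\chi_\alpha(\Sigma)=1$.
- **(G3)** At most $rm$ indices have $0<\chi_\alpha(\Sigma)<1$.

The selector first computes the positive semidefinite part $\Sigma=(\Sigma_S-\mu_{r+1}(\Sigma_S)I)_+$, which belongs to $\mathcal K$. Starting from $Q^{(0)}=0$, it performs, for $\alpha=1,\dots,N$,

$$w_\alpha=\chi_\alpha(\Sigma)\min_{i:\,(G_\alpha)_{ii}>0}\frac{1-Q^{(\alpha-1)}_{ii}}{(G_\alpha)_{ii}},\qquad Q^{(\alpha)}=Q^{(\alpha-1)}+w_\alpha G_\alpha. \tag{4}$$

It then applies (1) to $Q=Q^{(N)}$. Both selectors are symmetric in the sample.

## 5 Algorithmic stability and generalization

**Below one half.** The first theorem covers all algorithms, including asymmetric ones and those with discontinuous decoders.

**Theorem 1** (Lower Bound)**.** *Let $2k<m+r-1$ and $0<\delta\le1/8$. Let $\boldsymbol A$ be a $k$-feature algorithm with uniform stability $\beta$ at sample size $n$.*

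*(a) If $2r$ divides $n$, there is an $(r,\delta)$-flat sample $S\in\mathcal X^n$ with $\operatorname{tr}\Sigma_S\ge1/(2r)$ and*

$$L_{emp}(\boldsymbol A,S)\ge(1-16m^3\beta)\operatorname{tr}\Sigma_S.$$

*(b) There is an $(r,\delta)$-flat distribution $\mathrm P$ on $\mathcal X$ with*

$$\mathbb E_{S\sim\mathrm P^n}L(\boldsymbol A,S)\ge(1-\delta)^2-3m^2\beta\sqrt{n\ln(4m)}.$$

The distribution in (b) is a signal of rank at most $r$ plus independent isotropic noise of radius $\delta$. The terms involving $\beta$ do not depend on $\delta$, so the noise can be arbitrarily weak. For fixed $m$, part (a) shows failure whenever $\beta\to0$. Part (b) does so whenever $\beta=o(n^{-1/2})$, which includes the rate in [2].

**Above one half.** The next two theorems hold on all samples from $\mathcal X$.

**Theorem 2** (Block Selector)**.** *For $k=m-\lfloor m/(r+1)\rfloor$, the block selector satisfies*

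$$\beta\le\frac{2(r+1)}{n\lambda},\qquad L_{emp}(\boldsymbol A,S)\le m(r+1)\big(\mu_{r+1}(\Sigma_S)+\lambda\big).$$

**Theorem 3** (Packing Selector)**.** *Let $m\ge8$, let $\gamma<1$ be as in (3), and let $(1+\gamma)m/2\le k\le m$. For every $\varepsilon>0$, the packing selector is a well-defined $k$-feature algorithm. It satisfies*

$$\beta\le\frac{C(m,r,\varepsilon)}{n},\qquad L_{emp}(\boldsymbol A,S)\le m\,\mu_{r+1}(\Sigma_S)+\varepsilon$$

*for a finite constant $C(m,r,\varepsilon)$. For every $(r,\delta)$-flat distribution on $\mathcal X$,*

$$\mathbb E_SL(\boldsymbol A,S)\le m\delta^2+\varepsilon+2C(m,r,\varepsilon)/n.$$

**Corollary 1** (The Budget)**.** *For all $1\le r<m$,*

$$\left\lceil\frac{m+r-1}{2}\right\rceil\le k^*(m,r)\le m-\left\lfloor\frac m{r+1}\right\rfloor .$$

*In particular, $k^*(m,1)=\lceil m/2\rceil$. If $m\to\infty$ and $r=o((\log m/\log\log m)^{1/8})$, then*

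$$k^*(m,r)=\left(\tfrac12+o(1)\right)m.$$

**Stability of the reconstruction.** The proof in [2] bounds the change in the reconstruction and deduces a bound on the change in the loss. This stronger form of stability requires every feature.

**Proposition 1.** *Let $k<m$, let $n$ be even, and let $0<\delta\le1/8$. Suppose that a $k$-feature algorithm satisfies $\|\boldsymbol A_S(x)-\boldsymbol A_{S^{\backslash j}}(x)\|\le\beta$ for all $S\in\mathcal X^n$, $j\in[n]$ and $x\in\mathcal X$. Then some $(1,\delta)$-flat sample has*

$$L_{emp}(\boldsymbol A,S)\ge(1-2\delta)^2-8m^2\beta.$$

## 6 Discussion and conclusion

For deterministic selectors, uniform stability raises the worst-case feature budget from the rank to half of the ambient dimension. This does not contradict the conditional theorem of [2], whose experiments keep under 20% of the features. It shows that restrictions on the data are unavoidable at such budgets. No scorer, regularizer or decoder can be both stable on all samples and accurate on all nearly rank-one samples.

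The results have three limitations.

- Theorem 3 is an asymptotic existence result. It requires very large $m$, and its list of relations comes from compactness. We give no useful bound on $C(m,r,\varepsilon)$ or on the running time.
- The decoder (1) may also alter the kept coordinates. The model of [2] permits this, and our error bounds include that cost.
- Theorem 1 does not cover randomized algorithms that are stable only after averaging over their seed.

The exact value of $k^*(m,r)$ for general $r$ remains open.

# Supplementary Material

## S1 Known results

We use Brouwer's fixed-point theorem, Carathéodory's theorem, and the following two results.

**Theorem A** (McDiarmid [13])**.** *Let $f$ be a function of $n$ independent variables that changes by at most $c>0$ when one variable is replaced. Then $\Pr(f-\mathbb Ef\ge t)\le\exp(-2t^2/(nc^2))$ for $t\ge0$. The same holds for $-f$.*

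**Theorem B** (Borsuk–Ulam [14])**.** *Every continuous odd map from the unit sphere of $\mathbb R^{M+1}$ to $\mathbb R^M$ has a zero.*

## S2 Proofs of Theorem 1 and Proposition 1

We look for data on which any two features carrying the same signal are sometimes discarded together. Stability then forces the loss to behave as if all of them were discarded.

Let $z,v\in\mathbb R^m$ be such that the box $z+\prod_i[-|v_i|,|v_i|]$ lies in $\mathcal X$. Let $v_{\le a}$ be $v$ with all coordinates after the $a$-th set to zero. For $f:\mathcal X\to\mathbb R$, put $F(a,b)=f(z-v+v_{\le a}+v_{\le b})$, whose argument lies in the box. For $i,j\in[m]$, define

$$\Delta_{ij}(f)=F(i,j)-F(i-1,j)-F(i,j-1)+F(i-1,j-1)-2v_i^2\,\mathbb 1[i=j].$$

**Lemma A.** *We have $|\Delta_{ij}(f)-\Delta_{ij}(f')|\le4\|f-f'\|_\infty$ and*

$$f(z+v)+f(z-v)=2f(z)+2\|v\|^2+\sum_{i,j\in\operatorname{supp}v}\Delta_{ij}(f). \tag{5}$$

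*Moreover, $\Delta_{ij}(\ell(\boldsymbol A_S,\cdot))=0$ whenever $i,j\in T_S$.*

*Proof.* The inequality is immediate. Summing over all $i,j$ telescopes to $F(m,m)-2F(m,0)+F(0,0)-2\|v\|^2$, and the terms with $v_iv_j=0$ vanish. This gives (5).

If $i,j\in T_S$, the four evaluation points agree on $K_S$, so they have a common reconstruction $h$. The mixed difference of $\|x-h\|^2$ along $v_ie_i$ and $v_je_j$ is $2v_i^2\,\mathbb 1[i=j]$. □

Let $Y=\{y\in\mathbb R^m:y\ge0,\ \|y\|=1-\delta\}$.

**Lemma B.** *For each $y\in Y$, let $\Pr_y$ be a law on $\mathcal X^n$ that is continuous in $y$ in total variation. Let $\tau\in\mathbb R^m$ satisfy $\sum_i\tau_i<m-k$. Then some $y\in Y$ has $\Pr_y(i\in T_S)>\tau_i$ for every $i\in\operatorname{supp}y$.*

*Proof.* The functions $g_i(y)=(\Pr_y(i\in T_S)-\tau_i)_+$ are continuous. They never vanish simultaneously, because $\sum_i\Pr_y(i\in T_S)=m-k$. Since $Y$ is homeomorphic to a simplex, the map $y\mapsto(1-\delta)g(y)/\|g(y)\|$ has a fixed point. There, $y_i>0$ implies $g_i(y)>0$. □

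### S2.1 Proof of Theorem 1

Partition $[m]$ into $I_c=\{c\}$ for $c<r$ and $I_r=\{r,\dots,m\}$. Write $y[c]$ for $y$ with the coordinates outside $I_c$ set to zero. Choose

$$\tau_i=\frac1{4m}\quad(i<r),\qquad \tau_i=\frac12+\frac1{4m}\quad(i\ge r).$$

The hypothesis gives $m-k\ge(m-r+2)/2$, so $\sum_i\tau_i=(m-r+1)/2+1/4<m-k$. Two events of probability greater than $\frac12+\frac1{4m}$ overlap with probability greater than $\frac1{2m}$. Hence, for any continuous family of laws, Lemma B yields $y$ with

$$\Pr\nolimits_y(i,j\in T_S)>\frac1{4m}\qquad\text{for all }c\in[r]\text{ and }i,j\in\operatorname{supp}y[c]. \tag{6}$$

*Proof of (a).* Put $q=n/(2r)$ and $a=\delta/\sqrt m$. Given $y\in Y$, round each $qy_i/a$ independently to an integer $N_i$, with $\Pr(N_i=l)=(1-|qy_i/a-l|)_+$. Define

$$y^{(t)}_i=a\left\lfloor\frac{N_i+t-1}{q}\right\rfloor,\qquad t\in[q].$$

Let $S$ list the $n$ points $\pm y^{(t)}[c]$ in a fixed order. Its law is continuous in $y$.

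Since $q\lfloor y_i/a\rfloor\le N_i\le q(\lfloor y_i/a\rfloor+1)$, we have $|y_i^{(t)}-y_i|\le a$, and so $\|y^{(t)}-y\|\le\delta$. Thus $S\in\mathcal X^n$, and $S$ lies within $\delta$ of the span of $y[1],\dots,y[r]$. Also $\operatorname{supp}y^{(t)}\subset\operatorname{supp}y$, and

$$\operatorname{tr}\Sigma_S=\frac1{rq}\sum_t\|y^{(t)}\|^2\ge\frac{(1-2\delta)^2}{r}\ge\frac1{2r}.$$

Changing $N_i$ by one changes $y_i^{(t)}$ for exactly one $t$, and hence changes two sample points. Any two samples of positive probability therefore differ in at most $2m$ positions. Their loss functions differ by at most $4m\beta$.

Take $y$ as in (6), and take any $S$ of positive probability. Apply Lemma A with $z=0$ and $v=y^{(t)}[c]$. For $i,j\in\operatorname{supp}v$, (6) provides a sample $S'$ of positive probability with $i,j\in T_{S'}$. Comparing with $S'$ gives $|\Delta_{ij}(\ell(\boldsymbol A_S,\cdot))|\le16m\beta$. As the loss at $0$ is nonnegative,

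$$\ell(\boldsymbol A_S,v)+\ell(\boldsymbol A_S,-v)\ge2\|v\|^2-16m\beta|I_c|^2.$$

Sum over $t$ and $c$, use $\sum_c|I_c|^2\le m^2$, and divide by $n$. This gives

$$L_{emp}(\boldsymbol A,S)\ge\operatorname{tr}\Sigma_S-8m^3\beta/r\ge(1-16m^3\beta)\operatorname{tr}\Sigma_S .$$

*Proof of (b).* Let $\mathrm P_y$ be the law of $\zeta+\sum_{c=1}^r\xi_c\,y[c]$. Here $\zeta$ is uniform on the ball of radius $\delta$, the $\xi_c$ are uniform signs, and all are independent. This law is $(r,\delta)$-flat and supported in $\mathcal X$. It is a finite mixture of translates of one density, so $\mathrm P_y^n$ is continuous in total variation. Take $y$ as in (6).

Put $x^{(c)}=\zeta+\sum_{b\le c}\xi_b\,y[b]$ for $0\le c\le r$. Fix $c\ge1$ and a value $z$ of $x^{(c-1)}$, and let $v=y[c]$. Every point of the associated box is $\zeta$ plus a vector bounded coordinatewise in absolute value by $y$. The box therefore lies in $\mathcal X$.

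For $i,j\in\operatorname{supp}v$, the function $\varphi(S)=\Delta_{ij}(\ell(\boldsymbol A_S,\cdot))$ changes by at most $8\beta$ when one point is replaced. By (6), it vanishes with probability greater than $1/(4m)$. Theorem A gives

$$|\mathbb E\varphi|\le\beta\sqrt{32\,n\ln(4m)}.$$

(If $\beta=0$, then $\varphi$ is identically zero.) Let $\bar\ell(x)=\mathbb E_S\,\ell(\boldsymbol A_S,x)$, which is finite by stability. Averaging (5) over $S$ yields

$$\tfrac12\big(\bar\ell(z+v)+\bar\ell(z-v)\big)\ge\bar\ell(z)+\|y[c]\|^2-3|I_c|^2\beta\sqrt{n\ln(4m)}.$$

After averaging over $z$, the left side is $\mathbb E\bar\ell(x^{(c)})$ and the first term on the right is $\mathbb E\bar\ell(x^{(c-1)})$. Iterate over $c=1,\dots,r$. The claim follows from $\bar\ell\ge0$, $\sum_c\|y[c]\|^2=(1-\delta)^2$, and $\mathbb E\bar\ell(x^{(r)})=\mathbb E_SL(\boldsymbol A,S)$. □

### S2.2 Proof of Proposition 1

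Use the random sample from part (a) with $r=1$, and apply Lemma B with $\tau=0$. At the resulting $y$, each $i\in\operatorname{supp}y$ is discarded on some sample of positive probability. The reconstructions from any two such samples differ by at most $4m\beta$ everywhere.

Fix one such sample $S$. Flipping the sign of a coordinate $i\in\operatorname{supp}y$ of the input changes $\boldsymbol A_S$ by at most $8m\beta$. Hence $\|\boldsymbol A_S(v)-\boldsymbol A_S(-v)\|\le8m^2\beta$ for each $v=y^{(t)}$. By convexity,

$$\frac{\ell(\boldsymbol A_S,v)+\ell(\boldsymbol A_S,-v)}2\ge\Big\|v-\frac{\boldsymbol A_S(v)-\boldsymbol A_S(-v)}2\Big\|^2\ge\|v\|^2-8m^2\beta .$$

Average over $t$ and use $\|y^{(t)}\|\ge1-2\delta$. □

## S3 Proofs of Theorems 2 and 3

We will use the identity $\Sigma_S-\Sigma_{S^{\backslash j}}=(x_j^{\mathrm T}x_j-\Sigma_{S^{\backslash j}})/n$, where $x_j$ is the deleted point. Both matrices in the parentheses lie between $0$ and $I$, so

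$$\|\Sigma_S-\Sigma_{S^{\backslash j}}\|\le1/n. \tag{7}$$

**Lemma C.** *If $Q\succeq0$ and $Q_{TT}=I$, then (1) is well defined and $\|x-\hat x\|^2=xQx^{\mathrm T}$.*

*Proof.* The Schur complement $Q_{KK}-Q_{KT}Q_{TK}$ is positive semidefinite, and

$$\|x-\hat x\|^2=\|x_T+x_KQ_{KT}\|^2+x_K(Q_{KK}-Q_{KT}Q_{TK})x_K^{\mathrm T}=xQx^{\mathrm T}.\qquad\square$$

In particular, both selectors have $L_{emp}=\operatorname{tr}(\Sigma_SQ)$.

For the next three lemmas, assume $m\ge8$ and $\gamma<1$. Set $M=r(r+1)/2$ and $h=2r\sqrt{D\ln D}$. From (3) we get $D\ge3$ and $r\le\sqrt D$, and hence

$$M+1\le2r^2,\qquad h+M\le R<D/2. \tag{8}$$

**Lemma D.** *Let $a_1,\dots,a_m\in\mathbb R^r$ be column vectors, and let $W\subset[m]$ have $|W|\ge m/D$. There are $p\in\{\pm1\}^D$, disjoint nonempty sets $U,V\subset W$, and positive weights $\omega_i$ such that*

$$\sum_{i\in U}\omega_ia_ia_i^{\mathrm T}=\sum_{i\in V}\omega_ia_ia_i^{\mathrm T}. \tag{9}$$

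*Furthermore, $|U|+|V|\le4r^2$, and the labels in $U$ and $V$ are within Hamming distance $R$ of $p$ and $-p$, respectively.*

*Proof.* **Step 1: most of the cube is close to $W$.** The set $Z$ of labels of $W$ has density at least $1/(2D)$ in the cube. Let $f$ be the Hamming distance from a uniform point to $Z$, and let $\bar f=\mathbb Ef$. Theorem A gives

$$\frac1{2D}\le e^{-2\bar f^2/D},\qquad \Pr(f>h)\le e^{-2(h-\bar f)_+^2/D}.$$

Since $\bar f^2+(h-\bar f)_+^2\ge h^2/2$, multiplying these gives $\Pr(f>h)\le2De^{-h^2/D}=2D^{1-4r^2}$.

Let $\mathcal S$ be the set of vectors in $\{\pm1\}^D$ with at most $M$ sign changes. Then $\mathcal S=-\mathcal S$ and $|\mathcal S|=2\sum_{l\le M}\binom{D-1}{l}\le2D^M$. For uniform $s\in\{\pm1\}^D$, each coordinatewise product $s\circ\sigma$ is uniform. The probability that $s\circ\sigma$ is farther than $h$ from $Z$ for some $\sigma\in\mathcal S$ is at most

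$$4D^{M+1-4r^2}\le4D^{-2}<1.$$

Fix $s$ for which this does not happen. For each $\sigma\in\mathcal S$, choose a feature $i(\sigma)\in W$ whose label is within $h$ of $s\circ\sigma$.

**Step 2: a symmetric cover of a sphere.** Identify the unit sphere of $\mathbb R^{M+1}$ with the polynomials $u$ of degree at most $M$ that have unit coefficient vector. For $\sigma\in\mathcal S$, let

$$C_\sigma=\{u:\sigma_l\,u(l)\ge0\text{ for all }l\in[D]\}.$$

These sets are closed and nonempty, and $C_{-\sigma}=-C_\sigma$. Their union contains the dense set of polynomials with no root in $[D]$, so they cover the sphere. If $u\in C_\sigma\cap C_{\sigma'}$, then $\sigma$ and $\sigma'$ differ only at roots of $u$, hence in at most $M$ positions.

Choose $\rho>0$ such that any two disjoint sets of this finite family are more than $2\rho$ apart. Put $\psi_\sigma(u)=(\rho-\operatorname{dist}(u,C_\sigma))_+$.

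**Step 3: Borsuk–Ulam.** Let

$$B_\sigma=a_{i(\sigma)}a_{i(\sigma)}^{\mathrm T}-a_{i(-\sigma)}a_{i(-\sigma)}^{\mathrm T}.$$

These matrices belong to the $M$-dimensional space of symmetric $r\times r$ matrices. Since $B_{-\sigma}=-B_\sigma$ and $\psi_{-\sigma}(-u)=\psi_\sigma(u)$, the continuous map $u\mapsto\sum_\sigma\psi_\sigma(u)B_\sigma$ is odd. By Theorem B, it vanishes at some $u$.

At least one $\psi_\sigma(u)$ is positive. The sets $C_\sigma$ with $\psi_\sigma(u)>0$ intersect pairwise, by the choice of $\rho$. Carathéodory's theorem therefore gives a nonempty $\mathcal S_0\subset\mathcal S$, of size at most $M+1$ and Hamming diameter at most $M$, such that a positive combination of the $B_\sigma$, $\sigma\in\mathcal S_0$, is zero.

Put $U=\{i(\sigma):\sigma\in\mathcal S_0\}$ and $V=\{i(-\sigma):\sigma\in\mathcal S_0\}$. Collecting repeated indices gives (9). Let $p=s\circ\sigma_0$ for any $\sigma_0\in\mathcal S_0$. The labels in $U$ are within $h+M\le R$ of $p$, and those in $V$ are within $R$ of $-p$. By (8), the sets $U$ and $V$ are disjoint and have at most $4r^2$ elements in total. □

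**Lemma E.** *For every $\Sigma\in\mathcal K$ and every $W$ with $|W|\ge m/D$, some relation $G$ lying in $W$ has $\operatorname{tr}(\Sigma G)=0$.*

*Proof.* Write $\Sigma=F^{\mathrm T}F$ with $F\in\mathbb R^{r\times m}$, and apply Lemma D to the columns $a_i$ of $F$. We now use the construction of [9].

Let $A$ and $B$ have columns $\sqrt{\omega_i}\,a_i$ for $i\in U$ and $i\in V$, respectively. By (9), $AA^{\mathrm T}=BB^{\mathrm T}=:\Gamma$. Let $\Gamma^+$ be its pseudoinverse. Both $(\Gamma^+)^{1/2}A$ and $(\Gamma^+)^{1/2}B$ have norm at most $1$, so $E=A^{\mathrm T}\Gamma^+B$ does too. Hence

$$G'=\operatorname{Diag}(\omega)^{1/2}\begin{pmatrix}I&-E\\-E^{\mathrm T}&I\end{pmatrix}\operatorname{Diag}(\omega)^{1/2}$$

is positive semidefinite and has positive trace. Extend it by zeros outside $U\cup V$. Then $FG'F^{\mathrm T}=2\Gamma-2\Gamma\Gamma^+\Gamma=0$. The matrix $G=G'/\operatorname{tr}G'$ is the required relation. □

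**Lemma F.** *For every $\varepsilon>0$, there are finitely many relations and Lipschitz gates satisfying (G1)–(G3).*

*Proof.* Let $\eta=\varepsilon/(3m)$, and fix $W$ with $|W|\ge m/D$. By Lemma E, the open sets $\{\Sigma:\operatorname{tr}(\Sigma G)<\eta\}$ cover $\mathcal K$ as $G$ ranges over the relations lying in $W$. Take a finite subcover for each $W$, and list all the relations used as $G_1,\dots,G_N$.

For each $J\subset[N]$ of size $rm+1$, consider

$$\mathcal Z_J=\{(\operatorname{tr}(\Sigma G_\alpha))_{\alpha\in J}:\Sigma\in\mathcal K\}\subset\mathbb R^{rm+1}.$$

Writing $\Sigma=F^{\mathrm T}F$ shows that $\mathcal Z_J$ is a polynomial image of the unit ball of $\mathbb R^{rm}$. It is therefore compact and has Lebesgue measure zero. So we can choose thresholds $t\in(\eta,2\eta)^N$ with $t_J\notin\mathcal Z_J$ for every $J$. By compactness, there is $\theta\in(0,\eta)$ such that, for each $\Sigma\in\mathcal K$, at most $rm$ indices satisfy $|\operatorname{tr}(\Sigma G_\alpha)-t_\alpha|\le\theta$.

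Let $\chi_\alpha(\Sigma)$ equal $1$ when $\operatorname{tr}(\Sigma G_\alpha)\le t_\alpha$, equal $0$ when $\operatorname{tr}(\Sigma G_\alpha)\ge t_\alpha+\theta$, and interpolate linearly in between. Then (G1) follows from $t_\alpha+\theta<3\eta$, (G2) from $t_\alpha>\eta$, and (G3) from the choice of $\theta$. □

### S3.1 Proof of Theorem 2

By eigenvalue interlacing, the least eigenvalue of $(\Sigma_S)_{JJ}$ is at most $\mu_{r+1}(\Sigma_S)$. Hence

$$\max_i(\Omega_J)_{ii}\ge\frac{\operatorname{tr}\Omega_J}{r+1}\ge\frac1{(r+1)(\mu_{r+1}(\Sigma_S)+\lambda)}.$$

Also $\operatorname{tr}((\Sigma_S)_{JJ}\Omega_J)\le r+1$. Each block thus contributes at most $(r+1)^2(\mu_{r+1}(\Sigma_S)+\lambda)$ to $\operatorname{tr}(\Sigma_SQ)$. There are at most $m/(r+1)$ blocks, which proves the error bound.

Let primes refer to $S^{\backslash j}$, and put $\kappa=1+1/(n\lambda)$. By (7), $\kappa^{-1}\Omega_J\preceq\Omega_J'\preceq\kappa\,\Omega_J$. The normalizers in (2) therefore differ by a factor of at most $\kappa$. It follows that $Q'\succeq\kappa^{-2}Q$ and $Q\succeq\kappa^{-2}Q'$. Every block of $Q$ or $Q'$ has trace at most $r+1$, so

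$$\|Q-Q'\|\le(1-\kappa^{-2})(r+1)\le\frac{2(r+1)}{n\lambda}.$$

Lemma C turns this into the stability bound. □

### S3.2 Proof of Theorem 3

By induction in (4), all $w_\alpha$ are nonnegative. Each $Q^{(\alpha)}$ is positive semidefinite, and its diagonal entries are nondecreasing in $\alpha$ and at most $1$. Call feature $i$ *saturated* once its diagonal entry equals $1$, and call relation $\alpha$ *active* if $w_\alpha>0$.

**Almost all features are saturated.** After a step with $\chi_\alpha(\Sigma)=1$, the index attaining the minimum in (4) is saturated. Let $W$ be the set of features that remain unsaturated at the end. No relation with gate equal to $1$ can lie in $W$. By (G2), $|W|<m/D$.

**Few relations are active.** An active relation with gate equal to $1$ saturates a previously unsaturated feature, so there are at most $m$ of them. By (G3), at most $rm$ others are active. The total is at most $2rm$.

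**The active relations are nearly bipartite.** Let $p_\alpha$, $U_\alpha$ and $V_\alpha$ be the center and sides of $G_\alpha$. Call feature $i$ *misplaced at* $l\in[D]$ if, for some active $\alpha$, either

- $i\in U_\alpha$ and $z_i(l)\ne p_\alpha(l)$, or
- $i\in V_\alpha$ and $z_i(l)\ne-p_\alpha(l)$.

There are at most $2rm\cdot4r^2$ incidences between features and active relations. Each causes a misplacement at no more than $R$ coordinates. Hence, at some coordinate $l$, the number of misplaced features is at most

$$8r^3mR/D=24r^4m\sqrt{(\ln D)/D}.$$

Remove these features and the unsaturated ones. At least $(1-\gamma)m$ features remain. Among them, a set $T$ of size at least $(1-\gamma)m/2\ge m-k$ has a common value of $z_i(l)$.

Suppose that $Q_{ij}\neq0$ for distinct $i,j\in T$. Then $i$ and $j$ lie on opposite sides of some active relation. Neither is misplaced, so $z_i(l)=-z_j(l)$, a contradiction. Thus $Q_{TT}=I$. The same holds for every subset of $T$ of size $m-k$, so the selector is well defined.

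**Empirical error.** We have $\sum_\alpha w_\alpha=\operatorname{tr}Q\le m$, so (G1) gives $\operatorname{tr}(\Sigma Q)\le\varepsilon$. Since $0\preceq\Sigma_S-\Sigma\preceq\mu_{r+1}(\Sigma_S)I$,

$$L_{emp}(\boldsymbol A,S)=\operatorname{tr}(\Sigma_SQ)\le\varepsilon+m\,\mu_{r+1}(\Sigma_S).$$

**Uniform stability.** The map $\Sigma_S\mapsto\Sigma$ is Lipschitz. Indeed, eigenvalues are Lipschitz, and $(\cdot)_+$ is the Frobenius projection onto a convex cone. Recursion (4) takes finitely many sums, products and minima of bounded Lipschitz functions on $\mathcal K$. Hence $\Sigma_S\mapsto Q$ is Lipschitz in the spectral norm, with a constant $C(m,r,\varepsilon)$ that does not depend on $n$. By (7) and Lemma C, $\beta\le C(m,r,\varepsilon)/n$.

**Generalization error.** Exchanging a training point with an independent test point gives the standard bound $\mathbb EL\le\mathbb EL_{emp}+2\beta$ [3]. A sample from an $(r,\delta)$-flat distribution has $\mu_{r+1}(\Sigma_S)\le\delta^2$ almost surely, and the last claim follows. □

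### S3.3 Proof of Corollary 1

Suppose that $2k<m+r-1$ and $\beta\to0$. For any $\delta>0$ and all large multiples $n$ of $2r$, Theorem 1(a) gives an $(r,\delta)$-flat sample with empirical error greater than $1/(4r)$. Thus $k$ fails Definition 2, which proves the lower bound.

For the upper bounds, use $\mu_{r+1}(\Sigma_S)\le\delta^2$ and take $\delta$, $\lambda$ and $\varepsilon$ small in Theorems 2 and 3. These give $k^*(m,r)\le m-\lfloor m/(r+1)\rfloor$ and, when $\gamma<1$, $k^*(m,r)\le\lceil(1+\gamma)m/2\rceil$. Finally, $\gamma\to0$ under the stated condition on $r$. □
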